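# A Short Proof of the Odd-Even Downhill Bound for Locally Bursty Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosenbaum (DISC 2022) showed that Odd-Even Downhill (OED) forwarding needs buffers of size $O(B\log n+\sigma)$ on a unit-capacity, single-destination path with $n$ buffers. The adversary is locally bursty, with rate at most $1$, global burst parameter $\sigma$, and local burst parameters at most $B$, where $B\ge1$. We give a short, self-contained proof with the explicit bound $(B+2)H_n+\sigma+1$, where $H_n$ is the $n$th harmonic number. The proof follows one shrinking interval backward in time, counts packets, and takes averages.

The same method gives $(B+3)H_n+\sigma$ on single-destination trees, when each buffer accepts packets only from its fullest child. We also show that, for every integer $B\ge1$, the bound for paths is optimal up to an absolute constant factor among deterministic online protocols.

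## 1 Introduction

A packet that cannot cross its next link must wait in a buffer. How large the buffers have to be depends on the traffic and on the protocol that decides when packets move. In the adversarial queueing theory of Borodin et al. [3], an adversary chooses the traffic, subject to a rate $\rho$ and a burst allowance $\sigma$.

Consider a path of $n$ buffers with unit capacities, a single destination, and $\rho\le1$. Dobrev et al. [6] and Patt-Shamir and Rosenbaum [8] independently found a local protocol, *Odd-Even Downhill* (OED), that needs only $O(\log n+\sigma)$ space per buffer. Under OED, a buffer forwards when it is fuller than its successor, and ties are decided by parity.

Rosenbaum [9] introduced the more permissive *locally bursty adversary*, which has an additional burst allowance of up to $B$ packets at every buffer. Such an adversary can inject $Bn$ packets at once, so the earlier bound guarantees only $O(Bn+\sigma)$ space. The main theorem of [9] (Theorem 2 there) is that OED in fact needs only $O(B\log n+\sigma)$.

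### 1.1 Our Contributions

We give a new proof of Rosenbaum's theorem. On a unit-capacity, single-destination path with $\rho\le1$, we show that no load exceeds
$$(B+2)H_n+\sigma+1,\qquad H_n=1+\tfrac12+\dots+\tfrac1n$$
(Theorem 1). The proof has two steps.

1. Apart from $\sigma+1$ packets, the average load of any interval exceeds the load of its fuller neighbor by at most $B+2$ (Lemma 3.3).
2. Grow an interval from a single buffer by repeatedly adding its fuller neighbor. By step 1, adding the $m$th buffer lowers this average by at most $(B+2)/m$. Summing gives the bound.

The proof is complete in Section 3 and invokes no outside result.

Two supplements follow. Section 4 adjusts the lower bound construction of [9] for deterministic online protocols on the path, improving $\Omega(B\log_B n+\sigma)$ to $\Omega(B\log n+\sigma)$. Appendix A treats single-destination trees with priority to the fullest child. An extension to trees is asserted in [9], but the argument there is written only for paths.

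### 1.2 Discussion of Our Results

The only earlier proof of the theorem that we know is the one in [9]. It builds on the analysis in [8] of *plateaus*, which are maximal intervals whose loads all reach a given height. That proof has four stages:

- It assigns heights to individual packets by a last-in, first-out convention.
- It follows packets and plateaus through time to determine where the packets above an even plateau were injected.
- It applies a load bound imported from [8, Lemma 3.4] to a restriction of the adversary.
- It solves a recurrence for the lengths of nested plateaus.

Here a single packet count replaces the first three stages, including the imported lemma. The count uses only loads, and it applies to every interval. We may therefore grow intervals one buffer at a time, which turns the last stage into a telescoping sum.

Several ingredients have precedents. The plan of bounding the load of an interval and then passing to nested intervals comes from [8, 9], and our Lemma 3.3 plays the role of [9, Corollary 4.7]. Part (a) of our Lemma 3.2 is essentially the persistence of even plateaus [9, Lemma 4.3], read backward in time. The harmonic averaging is adapted from the classical analysis of cup games [5, 1]; see also [2]. Tracing an execution backward is a familiar device as well. Our moving endpoints resemble backward characteristics for conservation laws [4], and Lei [7] traces a set of vertices backward to analyze online carpooling. What we add is the rule for shrinking the interval and the count that it yields.

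## 2 Model and Preliminaries

The **single-destination path** has buffers $1,\dots,n$ and destination $n+1$. It is initially empty. In each round, the adversary first injects packets into buffers. Then, simultaneously, each buffer $i$ may forward one packet to $i+1$. Packets that reach $n+1$ leave the network.

The **load** $L^t(i)$ is the number of packets in buffer $i$ in round $t$, after injection and before forwarding. For a set $S$ of buffers, put $L^t(S)=\sum_{i\in S}L^t(i)$. We add a dummy node $0$ that never forwards, and we set $L^t(0)=L^t(n+1)=0$. We also allow negative rounds, during which nothing is injected and the network is empty.

Let $N_S^T$ be the number of packets injected into $S$ during the rounds in $T$. All routes contain the last edge of the path, so the definition of a locally bursty adversary takes the following form.

**Definition 2.1** ([9])**.** An adversary is **locally $(\rho,\sigma,\beta)$-bounded** if
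$$N_S^T\le\rho|T|+\sigma+\sum_{i\in S}\beta(i)$$
for every set $S$ of buffers and every finite interval $T$ of rounds.

We assume $\rho\le1$ throughout. This is implicit in the upper bound of [9], since at a higher rate no protocol can keep the loads bounded. If $\beta(i)\le B$ for all $i$, then
$$N_S^T-|T|\le B|S|+\sigma. \tag{1}$$
This is the only property of the adversary that the proof uses.

## 3 OED Upper Bound

**Definition 3.1** ([6, 8])**.** Under the **OED rule**, buffer $i$ forwards in round $t$ exactly when $L^t(i)>L^t(i+1)$, or when these two loads are equal and odd.

**Theorem 1.** Run OED on the unit-capacity, single-destination path with $n$ buffers. Suppose the adversary is locally $(\rho,\sigma,\beta)$-bounded, with $\rho\le1$ and $\beta(i)\le B$ for all $i$. Then
$$\sup_{t,i}L^t(i)\le(B+2)H_n+\sigma+1.$$
In particular, the maximum load is $O(B\log n+\sigma)$ for $B\ge1$ and $n\ge2$.

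We first record how a small load can be traced back by one round. This is the only place in the proof where the OED rule is used.

**Lemma 3.2.** Let $\ell$ be even, let $r$ be odd, and let $0\le i\le n$.

(a) Suppose $L^{s+1}(i)<\ell$. If $i$ forwards in round $s$, then $L^s(i+1)<\ell$. Otherwise $L^s(i)<\ell$.

(b) Suppose $L^{s+1}(i+1)<r$. If $i$ forwards in round $s$, then $L^s(i+1)<r$. Otherwise $L^s(i)<r$.

*Proof.* A load falls by at most one per round.

(a) If $i$ does not forward, its load does not fall. If it does forward, then $L^s(i+1)\le L^s(i)\le\ell$. Equality cannot hold throughout, because OED does not forward on an even tie.

(b) If $i$ forwards, the load of $i+1$ does not fall. If it does not forward, then $L^s(i)\le L^s(i+1)\le r$. Equality cannot hold throughout, because OED forwards on an odd tie. ∎

An interval keeps pace with the adversary's rate as long as no packet enters from the left and one packet leaves on the right in every round. Going backward in time, we give up an endpoint whenever one of these conditions fails. The length of the interval limits how often this can happen, and Lemma 3.2 shows that the buffers we give up are lightly loaded.

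**Lemma 3.3.** Under the hypotheses of Theorem 1, let $I=[a,b]$ be a nonempty interval of buffers, and let $M=\max\{L^t(a-1),L^t(b+1)\}$. Then
$$L^t(I)\le(M+B+2)|I|+\sigma+1.$$

*Proof.* We define intervals $I_s=[a_s,b_s]$ for $s=t,t-1,\dots$, starting from $I_t=I$. While $I_{s+1}$ is nonempty, obtain $I_s$ from it as follows:

- if $a_{s+1}-1$ forwards in round $s$, move the left endpoint one step to the right;
- if $b_{s+1}$ does not forward in round $s$, move the right endpoint one step to the left.

Let $d_s\in\{0,1,2\}$ be the number of moves made. By construction, the forwarding step of round $s$ changes the load of $I_{s+1}$ by exactly $d_s-1$.

Nothing is forwarded in negative rounds, so the process stops at some $u<t$ with $I_u=\emptyset$. At most $|I|-1$ moves precede the last step, and hence $\sum_s d_s\le|I|+1$.

Of the two numbers $M+1$ and $M+2$, let $\ell$ be the even one and $r$ the odd one. For $u\le s\le t$ we have
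$$L^s(a_s-1)<\ell\qquad\text{and}\qquad L^s(b_s+1)<r.$$
Indeed, this holds for $s=t$. It passes from $s+1$ to $s$ by Lemma 3.2(a) with $i=a_{s+1}-1$ and Lemma 3.2(b) with $i=b_{s+1}$.

Every buffer of $I_{s+1}\setminus I_s$ is either $a_s-1$ or $b_s+1$, so its load in round $s$ is at most $M+1$. Accounting for the forwarding in round $s$ and the injections in round $s+1$, we get
$$L^{s+1}(I_{s+1})\le L^s(I_s)+(M+1)\,|I_{s+1}\setminus I_s|+(d_s-1)+N_I^{\{s+1\}}.$$
Sum over $u\le s<t$, and write $T=[u+1,t]$. Since $I_u$ is empty,
$$L^t(I)\le(M+1)|I|+(|I|+1)+N_I^T-|T|.$$
The lemma now follows from (1). ∎

*Proof of Theorem 1.* Fix a round $t$ and a buffer $i$. We grow intervals $\{i\}=J_1\subset J_2\subset\dots\subset J_n=[1,n]$. Let $M_m$ be the larger of the two loads adjacent to $J_m$ in round $t$. For $m<n$, form $J_{m+1}$ by adding an adjacent buffer of load $M_m$. Such a buffer exists in $[1,n]$, because nodes $0$ and $n+1$ have load $0$.

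Put $x_m=(L^t(J_m)-\sigma-1)/m$. Lemma 3.3 says that $M_m\ge x_m-(B+2)$. Thus, for $m<n$,
$$x_{m+1}=\frac{m\,x_m+M_m}{m+1}\ge x_m-\frac{B+2}{m+1}. \tag{2}$$
Also $M_n=0$, so $x_n\le B+2$. Summing (2) gives
$$L^t(i)-\sigma-1=x_1\le x_n+(B+2)(H_n-1)\le(B+2)H_n.\qquad∎$$

### 3.1 Consequences

The case $B=0$ is the classical $(\rho,\sigma)$-bounded adversary. So the argument also reproves the $O(\log n+\sigma)$ bound of [6, 8] for paths.

**Corollary 3.4.** On the unit-capacity, single-destination path with $n$ buffers, OED has maximum load at most $2H_n+\sigma+1$ against every $(\rho,\sigma)$-bounded adversary with $\rho\le1$.

## 4 Lower Bound on Buffer Size

The construction in [9, Theorem 3] repeatedly splits an interval into $2B$ parts and keeps the fullest. Splitting into two parts instead shows that Theorem 1 has the right dependence on $B$.

**Theorem 2.** Let $B\ge1$ and $\sigma\ge0$ be integers, and let $\beta(i)=B$ for all $i$. For every deterministic online protocol on the unit-capacity, single-destination path with $n$ buffers, some locally $(1,\sigma,\beta)$-bounded adversary forces a load of at least
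$$\tfrac B2\lfloor\log_2n\rfloor+B+\sigma.$$

*Proof.* Let $m=\lfloor\log_2n\rfloor$, $I_0=[1,2^m]$ and $t_0=1$. For $1\le j\le m$, put $t_j=t_{j-1}+B2^{m-j}$, and let $I_j$ be the fuller half of $I_{j-1}$ at the start of round $t_j$. For $0\le j\le m$, the adversary injects $B$ packets into each buffer of $I_j$ in round $t_j$. In round $t_m$ it injects $\sigma$ further packets into the single buffer of $I_m$.

Between the injections of rounds $t_{j-1}$ and $t_j$, at most $t_j-t_{j-1}=\frac B2|I_{j-1}|$ packets leave $I_{j-1}$. Its average load therefore falls by at most $B/2$. Passing to the fuller half does not lower the average, and the next injection raises it by $B$. The average starts at $B$, so the final load is at least $B+mB/2+\sigma$.

It remains to check Definition 2.1. Suppose the injection rounds in $T$ are $t_j,\dots,t_k$. Since $B|I_h|=t_h-t_{h-1}$, every set $S$ satisfies
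$$N_S^T\le B|S|+\sum_{h=j+1}^kB|I_h|+\sigma=B|S|+(t_k-t_j)+\sigma\le B|S|+|T|+\sigma.\qquad∎$$

## Appendix A. Generalization to Trees

Let the network be an initially empty tree with unit-capacity edges directed toward the root. The root is the common destination and has load $0$. Each of the other $n$ nodes is a buffer. On a tree, the inequality of Definition 2.1 is required separately for each edge, counting only the packets whose routes contain that edge [9].

As in [6], OED is supplemented by arbitration among siblings. In each round, every buffer $q$ that has children *selects* a child of maximum load, breaking ties arbitrarily. The selected child applies the OED rule with $q$ as its successor, and the other children of $q$ wait. Each child of the root forwards whenever it is nonempty.

**Theorem 3.** Run this protocol against a locally $(\rho,\sigma,\beta)$-bounded adversary, with $\rho\le1$ and $\beta(v)\le B$ for all buffers $v$. Then no load exceeds $(B+3)H_n+\sigma$.

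The subtrees of the root's children evolve independently. We may therefore assume that the root has one child, which it always selects. All routes then share an edge, so (1) holds. The following lemma takes the place of Lemma 3.3.

**Lemma A.1.** Let $S$ be a nonempty set of buffers, and let $M$ be the maximum load in round $t$ of a node outside $S$. Then $L^t(S)\le(M+B+3)|S|+\sigma$.

*Proof.* Let $\ell$ be the even one of $M+1$ and $M+2$, and put $S_t=S$. Given a nonempty $S_{s+1}$, call a node $q$ *marked* if, in the forwarding step of round $s$, either

- $q$ receives a packet from a child outside $S_{s+1}$, or
- $q\notin S_{s+1}$ and $q$ receives no packet.

Obtain $S_s$ from $S_{s+1}$ by deleting all marked nodes and all children of marked nodes. We show by backward induction that every node $w\notin S_s$ has two properties:

(i) If the parent or a sibling of $w$ is in $S_s$, then $L^s(w)<\ell$.

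(ii) If a child of $w$ is in $S_s$, then $L^s(w)\le\ell$.

Both hold for $s=t$. Assume that they hold for $s+1$.

*Claim.* Each node of $S_{s+1}\setminus S_s$ has load at most $\ell$ in round $s$, and load less than $\ell$ if it is marked.

*Proof of Claim.* Let $q$ be a marked node such that $q$ or one of its children lies in $S_{s+1}$. Let $w$ be the child that $q$ selects in round $s$.

If $w\notin S_{s+1}$, then (i) gives $L^s(w)\le L^{s+1}(w)+1\le\ell$. If $w\in S_{s+1}$, then $q$ is marked for the second reason, so $q\notin S_{s+1}$ and $w$ does not forward. By (ii), $L^s(w)\le L^s(q)\le\ell+1$. OED forwards on an odd tie, so again $L^s(w)\le\ell$. Since $w$ is a fullest child, all children of $q$ have load at most $\ell$.

If $q$ itself lies in $S_{s+1}$, it is marked for the first reason, so $w$ forwards. Then $L^s(q)\le L^s(w)\le\ell$. OED does not forward on an even tie, so $L^s(q)<\ell$. This proves the claim.

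*Property (i) for $s$.* Under its hypothesis, the parent of $w$ is unmarked. If $w\in S_{s+1}$, then $w$ must itself be marked, and the claim applies. If $w\notin S_{s+1}$, then $w$ does not forward, so $L^s(w)\le L^{s+1}(w)<\ell$.

*Property (ii) for $s$.* Under its hypothesis, $w$ is unmarked. If $w\in S_{s+1}$, the claim applies. If $w\notin S_{s+1}$, then $w$ receives a packet, so $L^s(w)\le L^{s+1}(w)\le\ell$. This completes the induction.

We now count packets. Let $d_s=|S_{s+1}\setminus S_s|$. A packet forwarded into $S_{s+1}$ from outside arrives at a marked node, and each node receives at most one. By the claim, these packets and the loads of the deleted nodes total at most $\ell d_s$.

Some node of $S_{s+1}$ has its parent outside $S_{s+1}$. If no packet leaves $S_{s+1}$, that parent is marked, and so $d_s\ge1$. In every case, then, at least $1-d_s$ packets leave. Hence
$$L^{s+1}(S_{s+1})\le L^s(S_s)+(\ell+1)d_s-1+N_S^{\{s+1\}}.$$
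No packet leaves in a negative round, so $S_u=\emptyset$ for some $u<t$. Summing over $u\le s<t$ and applying (1) gives $L^t(S)\le(\ell+1+B)|S|+\sigma$. Since $\ell\le M+2$, the lemma follows. ∎

*Proof of Theorem 3.* Fix $t$, and order the buffers by nonincreasing load. Let $J_m$ consist of the first $m$ buffers, and let $M_m$ be the load of the next one, with $M_n=0$. Put $x_m=(L^t(J_m)-\sigma)/m$. Lemma A.1 gives $M_m\ge x_m-(B+3)$. The computation (2), with $B+3$ in place of $B+2$, yields $x_1\le(B+3)H_n$. The maximum load is $x_1+\sigma$. ∎
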